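\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\def\Tr{\operatorname{Tr}}
\def\Im{\operatorname{Im}}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\e{\epsilon}
\def\av#1{\langle#1\rangle}
\def\cP{{\cal P}}
\def\cM{{\cal M}}
\def\cR{{\cal R}}
\def\cA{{\cal A}}
\begin{document}

\title{The stretched Gaussian tail of the level spacing distribution in power-law band matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider real symmetric Gaussian matrices on a ring of $N$ sites, with variances proportional to $(1+|x-y|/W)^{-1-\sigma}$, $1/2<\sigma<2$. Let $Q(s)$ be the probability that a bulk energy interval of width $2s/N$ contains no levels, $1\ll s\ll N$. We prove that, up to a power of $\ln s$, $-\ln Q(s)$ equals $\min(s^2,g_T^\gamma s^{2-\gamma})$, where $\gamma=1/\sigma$ and $g_T=W^\sigma N^{1-\sigma}$. We assume that $W$ exceeds a power of $\ln N$ and that the minimum exceeds $s$ times a power of $\ln s$. The upper bound on $Q$ loses no logarithm, and for $\sigma\ne1$ it holds at large fixed $W$. In particular, for $1<\sigma<2$ and the critical band width $W\asymp N^{1-\gamma}$, every limit of the local level statistics has the spacing tail $\exp(-s^{2-\gamma+o(1)})$. This is the law that Aronov, Kravtsov and Lerner obtained from a plasma model.
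\end{abstract}

A gap of $s\gg1$ mean level spacings has probability about $\exp(-{\rm const}\cdot s^2)$ in the Wigner--Dyson statistics of a small metallic sample \cite{RMT}, and $\exp(-s)$ in the Poisson statistics of an insulator. For the transition between them, Shklovskii {\it et al.}\ \cite{ShSh} proposed an exponential tail. Aronov, Kravtsov and Lerner \cite{AKL} instead replaced the levels by a classical gas, with a pair interaction fitted to the two-level correlation function (see also \cite{JPB}). For the spacing distribution $P(s)$ this gave the rule
\begin{equation}\label{rule}
\hbox{number variance}\propto s^\gamma\quad\Longrightarrow\quad-\ln P(s)\propto s^{2-\gamma}.
\end{equation}
Simulations at the three-dimensional mobility edge favour the exponential tail \cite{ZK}, while intermediate exponents have been fitted for long-range hopping \cite{Cu}. The rule itself is far from evident. The variance describes small fluctuations, a gap is an extreme event, and the levels of a Hamiltonian need not interact in pairs. We know of no published proof that a disordered Hamiltonian has the tail (\ref{rule}) with $0<\gamma<1$.

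The natural model in which to test the rule is the power-law band ensemble \cite{PRBM}, where $\gamma$ can be tuned. Let $|x-y|$ be the distance on the ring $\mathbb Z_N$, and let $1\le W\le N$. The real symmetric matrix $H$ has independent centered Gaussian entries with
\begin{equation}\label{model}
\EE H_{xy}^2=(1+\delta_{xy})S_{xy},\qquad S_{xy}\propto(1+|x-y|/W)^{-1-\sigma},\qquad\sum_yS_{xy}=1 .
\end{equation}
We put
\begin{equation}\label{scales}
\gamma=1/\sigma,\qquad g_T=W^\sigma N^{1-\sigma},\qquad\ell(\omega)=\min(N,W\omega^{-\gamma}),\qquad g(\omega)=\omega\ell(\omega).
\end{equation}
Physically, $g_T$ is the Thouless conductance and $\ell(\omega)$ is the distance travelled in time $1/\omega$. The model is expected to be a metal for $\sigma<1$ and critical for $\sigma=1$. For $1<\sigma<2$ it should pass from metal to insulator at $g_T\sim1$. For $1/2<\sigma<2$ the Altshuler--Shklovskii formula \cite{AS} predicts the variance $(s/g_T)^\gamma$ beyond the Thouless energy.

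Much is now proved about typical band matrices. Erd\H os and Knowles established the Altshuler--Shklovskii formulas on a range of mesoscopic scales \cite{EK}. Building on \cite{YY}, Fan, Yang and Yin obtained local laws and lower bounds on the localization length for the complex version of (\ref{model}) with $W\ge N^\varepsilon$ \cite{FYY}. Ghosal and Remy constructed the critical level process of a short-range band matrix \cite{GR}. These results do not give the exponential rate of a large gap.

We find this rate. Let $\omega=s/N$, and let $Q(s)$ be the probability that $H$ has no eigenvalue in $[E-\omega,E+\omega]$.

\medskip\noindent{\bf Theorem.} {\it Fix $1/2<\sigma<2$ and $|E|<2$. There are $c,C>0$ such that the following holds for $C\le s\le cN$.

{\rm(a)} If $g(\omega)\ge C$ and $W\ge C$ (for $\sigma=1$, $W\ge\ln^CN$), then $Q(s)\le\exp[-c\,s\,g(\omega)]$.

{\rm(b)} If $g(\omega)\ge\ln^Cs$ and $W\ge\ln^CN$, then $Q(s)\ge\exp[-s\,g(\omega)\ln^Cs]$.}
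\medskip

The rate is
\begin{equation}\label{rate}
s\,g(\omega)=\min\bigl(s^2,\;g_T^\gamma s^{2-\gamma}\bigr)=\frac N{\ell(\omega)}\,g(\omega)^2 .
\end{equation}
Thus each piece of length $\ell(\omega)$ pays the Wigner--Dyson price for expelling its $g(\omega)$ levels. For $s\gg g_T$ the exponent is $2-\gamma$, and it passes through $1$ exactly at $\sigma=1$. Since (b) loses powers of $\ln s$ and not of $\ln N$, we may let $N\to\infty$ first.

\medskip\noindent{\bf Corollary.} {\it Let $1<\sigma<2$, $|E|<2$ and $N\to\infty$, with $g_T$ tending to a positive constant. The point processes of eigenvalues of $N(H-E)$ are tight, and every subsequential limit is stationary with finite positive density. In any such limit, the probability $I(s)$ that a spacing between consecutive distinct levels exceeds $s$ satisfies
\begin{equation}\label{tail}
\exp(-s^{2-\gamma}\ln^Cs)\le I(s)\le\exp(-cs^{2-\gamma})
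\end{equation}
for large $s$. Here $1/2<\gamma<1$, and $c,C$ may also depend on $\lim g_T$.}
\medskip

Below, constants depend only on $\sigma$ and $E$ unless stated otherwise. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_2$ for the Hilbert--Schmidt norm, and $P_J$ for the projection onto a set of sites $J$. Functions of the site are also regarded as diagonal matrices, and $\av f=N^{-1}\sum_xf_x$. A matrix has {\em range} $R$ if its entries vanish for $|x-y|>R$. We put $z=E+i\omega$ and $G_A=(A-z)^{-1}$. Finally, $m(z)$ is the root of $m^2+zm+1=0$ with positive imaginary part.

The two bounds come from two properties of the resolvent. The first is a local semicircle law that fails only at the rate (\ref{rate}). The second is locality on the scale $\ell(\omega)$ in operator norm.

\medskip\noindent{\bf Proposition 1.} {\it Let $\kappa>0$. Under the assumptions of {\rm(a)}, with constants depending also on $\kappa$,}
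\[
\PP\bigl(|N^{-1}\Tr G_H-m(E)|>\kappa\bigr)\le\exp[-c\,s\,g(\omega)].
\]

\noindent{\bf Proposition 2.} {\it Under the assumptions of {\rm(b)}, put $L=\ln s$. One can write $H=A+V$, where $A,V$ are independent real symmetric matrices with independent centered Gaussian entries and
\begin{equation}\label{Vvar}
\EE V_{xy}^2\ge\frac{\omega}{\ell(\omega)L^{61}}\qquad\hbox{for }|x-y|\le\ell(\omega)L^9 .
\end{equation}
With probability tending to $1$ as $s\to\infty$, uniformly in $N$ and $W$,
\begin{equation}\label{loc}
\omega^2\|G_A\|_2^2\le Cs,\qquad\omega\|G_A-G^\flat\|\le L^{-1/4},\qquad\omega\|G_H-G_A\|\le L^{-1/4},
\end{equation}
where $G^\flat$ depends only on $A$ and has range $\ell(\omega)L^8$.}
\medskip

We postpone their proofs and first derive the gap asymptotics. If $[E-\omega,E+\omega]$ contains no eigenvalue, then, term by term,
\[
\Im\Tr(H-E-i\omega/8)^{-1}\le\tfrac14\Im\Tr(H-E-i\omega)^{-1}.
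\]
The two normalized traces cannot then both lie within $\frac12\Im m(E)$ of $m(E)$. Since $g(\omega/8)\ge g(\omega)/8$, Proposition 1 gives (a).

For (b) we open a gap by shifting the mean of $V$. By (\ref{Vvar}) a shift is cheap if it has short range. The obvious choice, a step function of $A$, need not have short range. We therefore first cut the ring into pieces without much changing the resolvent.

\medskip\noindent{\bf Lemma.} {\it Let $A$ be real symmetric, and let $(A-i)^{-1}$ be within $\delta$ in norm of a matrix of range $R\ge1$. There is a real symmetric $A'$, all of whose functions have range $20R/\delta$, such that $\|(A'-i)^{-1}-(A-i)^{-1}\|\to0$ as $\delta\to0$, uniformly in $N,R,A$.}
\medskip

We use the following version of Lin's theorem \cite{Lin}, due to Loring and S\o rensen \cite[Theorem 1.5]{LS}. {\em Two symmetric unitary matrices whose commutator has norm at most $\delta$ are within $o(1)$ of two commuting symmetric unitary matrices, uniformly in the dimension.} The link between such theorems and cutting projections is due to Davidson \cite{Dav}.

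If $N\le20R/\delta$, take $A'=A$. Otherwise divide the ring into consecutive arcs $J_j$ with lengths between $R/\delta$ and $3R/\delta$. The symmetric unitary $U=1+2i(A-i)^{-1}$ is within $2\delta$ of a matrix $U_0$ of range $R$. Since $U_0$ is block tridiagonal on blocks of length about $R$, we have $\|[U,\phi]\|=O(\delta)$ for every bounded function $\phi$ with Lipschitz constant $O(\delta/R)$.

Fix $j$, and let $u$ rise linearly from $0$ to $1$ across $J_j$. Put $Z=e^{2\pi iu}$ on $J_j$ and $Z=1$ elsewhere. Approximate $U,Z$ by commuting symmetric unitaries $U',Z'$. The spectral projection $\Theta_j$ of $Z'$ on the upper half circle is real and commutes with $U$ up to $o(1)$. Fix a Lipschitz function $0\le\beta(u)\le1$ that equals $1$ on $[\frac14,\frac34]$ and vanishes outside $[\frac18,\frac78]$. On $J_j$ put $\beta_j=\beta(u)$ and $\alpha_j=(1-\beta_j^2)1_{u<1/2}$, and extend both by zero.

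The matrix $T_j=\alpha_j+\beta_j\Theta_j\beta_j$ satisfies $T_j^2=T_j+o(1)$. Indeed, $\beta_j$, $\alpha_j\beta_j$ and $\alpha_j^2-\alpha_j=-\alpha_j\beta_j^2$ are fixed continuous functions of $Z$, and the expansion of $T_j^2-T_j$ vanishes when $Z$ is replaced by $Z'$. Round $T_j$ to a real projection $\hat T_j$ supported in $J_j$, and set
\[
\Pi_j=P_{J_j}-\hat T_j+\hat T_{j+1}.
\]
These are mutually orthogonal real projections with sum $1$. The function $P_{J_j}-\alpha_j+\alpha_{j+1}$ has Lipschitz constant $O(\delta/R)$, so $[\Pi_j,U]=o(1)$ uniformly in $j$. Moreover $\Pi_iU_0\Pi_j=0$ unless $i,j$ are at cyclic distance at most $2$. Hence $U=\sum_j\Pi_jU\Pi_j+o(1)$.

The polar part $U''$ of this sum is a symmetric unitary, close to $U$, which commutes with every $\Pi_j$. After multiplication by a small phase it does not have the eigenvalue $1$. Then $A'=i(U''+1)(U''-1)^{-1}$ proves the Lemma.

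Now fix $A$ for which the first two bounds in (\ref{loc}) hold and the third has conditional probability at least $1/2$. Such $A$ have probability at least $1/2$. The Lemma, applied to $(A-E)/\omega$, gives $A'$ with $\omega\|G_{A'}-G_A\|=o(1)$. The matrix
\[
F=2\omega\,{\rm sgn}(A'-E)\,1_{|A'-E|<2\omega},\qquad{\rm sgn}\,0=1,
\]
has range $\ell(\omega)L^9$. Its rank is at most the number of singular values of $G_A$ above $1/(3\omega)$, which is at most $Cs$. By construction $\omega\|G_{A'+F}\|\le5^{-1/2}$. For real symmetric $B$,
\[
G_{B+F}-G_{A'+F}=(1-G_{B+F}F)(G_B-G_{A'})(1-FG_{A'+F}).
\]
Take $B=A+V-F$. If $\omega\|G_B-G_A\|\le L^{-1/4}$, then $\omega\|G_H\|<2^{-1/2}$, so $H$ has the required gap. The Gaussian shift formula and the Cauchy--Schwarz inequality bound the conditional probability of this event from below by
\[
\frac14\exp\Bigl(-\sum_{x\le y}F_{xy}^2/\EE V_{xy}^2\Bigr)\ge\frac14\exp\bigl[-Cs\,\omega\ell(\omega)L^{61}\bigr].
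\]
This proves (b).

For the Corollary, note that $[E-\omega,E+\omega]$ contains at most $2\omega\Im\Tr G_H$ levels. By Proposition 1 this number exceeds $4s$ with probability at most $\exp(-cs^{2-\gamma})$, which gives tightness. The relative entropy of $H+u/N$ with respect to $H$ is $O(u^2W/N)\to0$, so every limit is stationary. By the ergodic theorem its density $\rho$ of distinct levels is finite. The probability $e(s)$ that an interval of length $s$ is empty obeys bounds of the form (\ref{tail}), by the Theorem. In particular $\rho>0$. Finally $e(s)=\rho\int_s^\infty I$, so
\[
\rho I(s+1)\le e(s)\le\rho s^2I(s)+e(s^2).
\]
The last term is negligible, and (\ref{tail}) follows.

\bigskip
Both Propositions use a decomposition of $S$ into arcs. Write $S_{xy}=f(|x-y|)$ and $n=\lfloor N/2\rfloor$. Give each arc of length $j<n$ the weight $f(j-1)-2f(j)+f(j+1)$, and each arc of length $n$ the weight $f(n-1)-f(n)$. The whole ring counts as one more arc, of weight $f(n)$. All weights are positive. Two sites at distance $r$ share $(j-r)_+$ arcs of length $j\le n$. Hence $S$ is the weighted sum of the matrices $1_J1_J^T$, and in particular it is positive semidefinite.

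\medskip
{\it To prove Proposition 1}, we extract from $H$ an ultrametric ensemble \cite{FOR} and add its scales one at a time, in the spirit of \cite{SW}. At the probabilities we need, the local density of states may vanish in some regions. We handle such regions by adding a small absorption at each scale.

In this proof $m=m(E)$, and $a>0$ is a small parameter, chosen in terms of $\kappa$. Constants that depend on $a$ carry it as a subscript. Let $\ell_k=\ell(2^{-k})$ and $t_k=a2^{-k}$, and define $K$ by $t_K\le\omega<2t_K$. Repeated halving of the ring gives nested partitions $\cP_k$ into blocks $B$ with $\ell_k/4\le|B|\le\ell_k$. Let $\cP_k[Y]$ be the diagonal matrix equal to $|B|^{-1}\Tr P_BY$ on each block.

For $1\le k\le K$ let $V_k$ be Gaussian, with variances $(1+\delta_{xy})t_k/|B|$ inside each $B\in\cP_k$ and zero elsewhere. We have $\sum_{k:\ell_k>|x-y|}t_k/\ell_k\le CaS_{xy}$. We can therefore write $H=V_0+\dots+V_K$ with independent terms, where $V_0$ keeps at least half of every variance. Put $H_k=V_0+\dots+V_k$ and
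\[
\e_k=(t_k\ell_k)^{-1/10}+a\,2^{-(2-\gamma)(K-k)/8}.
\]
Consecutive $\e_k$ have bounded ratios. If the constant in (a) is large in terms of $a$, then all $t_k\ell_k$ are large and $\sum_k\sqrt{\e_k}\le C\sqrt a$. For $\sigma\ne1$ this follows by summing geometric series, and for $\sigma=1$ we use $K\le C\ln N$.

Let ${\cal D}_k$ be the set of complex functions $\Omega$, constant on the blocks of $\cP_k$, with
\[
\Im\Omega\ge\e_kt_k,\qquad\av{|\Omega-E|}\le4t_k .
\]
Put $G=(H_k-\Omega)^{-1}$, $\Phi=\av{|\cP_k[G]-m|}$ and $\Phi_k=\sup_{{\cal D}_k}\Phi$. We will show that
\begin{equation}\label{ind}
\Phi_0\le C\sqrt a,\qquad\Phi_k\le\Phi_{k-1}+C\sqrt{\e_k}\quad\hbox{if }\Phi_{k-1}\le\tfrac12,
\end{equation}
where the $k$th assertion fails with probability at most $\exp(-c_a\e_k^4N\ell_kt_k^2)$. This suffices, because $z\in{\cal D}_K$ and
\[
\e_k^4N\ell_kt_k^2\ge c_a2^{(2-\gamma)(K-k)/2}\,s\,g(\omega).
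\]

We first reduce (\ref{ind}) to a bound on a mean. Drop the index from $t_k,\ell_k,\e_k$, put $\eta=\e t$, and let $\EE$ average over $V_k$ only. Set $u=\cP_k[\EE G]$. The Ward identity $\Im G=G(\Im\Omega)G^*$ gives
\begin{equation}\label{ward}
\|G\|\le1/\eta,\qquad\|P_BG\|_2^2\le\eta^{-1}\Im\Tr P_BG .
\end{equation}
The squared gradient of $\Tr YG$ in the standardized entries of $V_k$ is at most $C_a(t/\ell)\|GYG\|_2^2$. The Poincar\'e inequality then gives
\begin{equation}\label{poin}
\sum_B{\rm Var}\bigl(|B|^{-1}\Tr P_BG\bigr)\le C_a\,tN\av{\Im u}/(\ell\eta)^3 .
\end{equation}

Suppose that $\av{|u-m|}\le b\le1$ on all of ${\cal D}_k$. Then (\ref{poin}) gives $\EE\Phi\le b+\e$. The gradient bound, with $Y=\psi/N$ for block-constant $|\psi|\le1$, and the inequality $N^{-1}\Im\Tr G\le1+\Phi$ show that $\sqrt{1+\Phi}$ has squared Lipschitz constant at most $C_a/(\e^3N\ell t^2)$. By Gaussian concentration, $\Phi\le b+C\sqrt\e$ for each fixed $\Omega$, except with probability $\exp(-c_a\e^4N\ell t^2)$.

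By (\ref{ward}), moving $\Omega$ uniformly by $\e^2t$ within ${\cal D}_k$ changes $1+\Phi$ by a factor $1+O(\e)$. The volume formula for an $\ell^1$ ball gives a net of this mesh with at most $(C/\e^2)^{8N/\ell}$ points. Since $\e^4(t\ell)^2\gg\ln(1/\e)$, the union bound only changes $c_a$. Thus $\Phi_k\le b+C\sqrt\e$ with the required probability, and it remains to find $b$.

Let $k=0$, and let $\tilde S$ be the matrix of variances of $V_0$. Let $M$ be the unique vector with $\Im M>0$ and $-1/M=\Omega+\tilde SM$. It is the resolvent of the free model of $V_0$. Theorem 2.8 of \cite{BBH} gives, for a centered real symmetric Gaussian matrix with independent entries,
\[
\|\EE G-M\|\le C\eta^{-5}\max_{x,y}\tilde S_{xy}\,\max_x\sum_y\tilde S_{xy}.
\]
This is $O(W^{-1}\eta^{-5})$, which is less than $\sqrt a$. Inside a block $\tilde S_{xy}\ge c/W$, so $\Im M_x\ge|M_x|^2(c/W)\sum_{y\in B}\Im M_y$. Summing over $x\in B$ shows that the block averages of $|M|^2$ are bounded.

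Now $\tilde S=S'-\sum_{k\ge1}t_k\cP_k$, where $S'$ is $S$ plus a nonnegative diagonal matrix of size $O(1/W)$. Hence $y=M-m$ satisfies
\[
y=Mm\,(S'y+h),\qquad|h|\le|\Omega-E|+Ca,\qquad\av{(1+|M|)|h|}\le Ca .
\]
Multiply the equation by $\bar y/M$, average, and take imaginary parts. Since $\Im(1/M)<0$, we get $\av{\bar y\,S'y}\le Ca$. As $0\le S'\le2$, this implies $\av{|S'y|^2}\le Ca$. The equation now gives $\av{|y|}\le C\sqrt a$. So $b=C\sqrt a$ will do.

Let $k\ge1$ and $\Phi_{k-1}\le1/2$. We switch on $V_k$ continuously. For $0\le\theta\le1$ and $\delta=2\e_{k-1}t\le t$, put
\begin{align*}
G&=\bigl(H_{k-1}+\sqrt\theta\,V_k-\Omega-i(1-\theta)t\bigr)^{-1},&u&=\cP_k[\EE G],\\
G'&=(H_{k-1}-\Omega')^{-1},&\Omega'&=\Omega+i(1-\theta)t+i\theta\delta+\theta tu .
\end{align*}
Assume for the moment that $\av{|u|}\le2$. Then $\Omega'\in{\cal D}_{k-1}$, so $\av{|\cP_k[G']-m|}\le\Phi_{k-1}$ and $\Im\Tr G'\le2N$. Gaussian integration by parts gives
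\begin{equation}\label{ibp}
\EE G-G'=-i\theta\delta\,G'\EE G+\theta t\,G'\,\EE\bigl[(\cP_k[G]-u)G\bigr]+\theta t\,G'\sum_B\frac{\EE[P_BGP_BG]}{|B|}.
\end{equation}
Take the trace against a block-constant $\psi$ with $|\psi|\le1$. By (\ref{ward}), the third term contributes at most $CNt/(\ell\eta^2)$. The second is a sum of covariances. By (\ref{poin}) and the similar bound $\sum_B{\rm Var}\Tr(\psi G'P_BG)\le C_atN/(\ell\eta^5)$, it contributes at most $C_aNt^2/(\ell^2\eta^4)$. Both contributions are below $\e N$.

For the first term, the Ward identity for $G'$ gives $\sum_B\theta t\,\Im u_B\,\|G'P_B\|_2^2\le2N$. Its contribution is therefore at most
\[
\theta\delta\sum_B\|G'P_B\|_2\Bigl(\frac{|B|\Im u_B}\eta\Bigr)^{1/2}\le\frac{2\delta N}{\sqrt{\eta t}}\le C\sqrt\e\,N .
\]
No lower bound on the local density $\Im u_B$ has been used. We conclude that $\av{|u|}\le2$ implies
\[
\av{|u-m|}\le\Phi_{k-1}+C\sqrt\e<1,
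\]
and hence $\av{|u|}<2$. At $\theta=0$ the assumption holds because $\Omega+it\in{\cal D}_{k-1}$. By continuity it holds up to $\theta=1$. This proves (\ref{ind}) and Proposition 1.

\bigskip
{\it To prove Proposition 2}, we follow the resolvent along a characteristic of a matrix Brownian motion, as in \cite{SW,YY,FYY}. We switch on the arcs in order of increasing length.

Call the contribution of a set of arcs to a row sum of $S$ its mass. From the explicit weights, the arcs of length at least $j$ have mass $\asymp\min(1,(W/j)^\sigma)$ for $j\le N$, and those of length at most $j$ have mass $O((j/W)^3)$. Now choose $K$ with $2^{-K}\asymp\omega s^{-3}$. For $0\le k<K$, {\em stage} $k$ is the time interval $[1-2^{-k},1-2^{-k-1})$. It receives the next portion of mass, equal to its duration, and we split the weight of a given length between stages when necessary. Stage $K$ lasts until $t=1$ and receives the rest. In stage $k$,
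\[
dH=\sum_J\sqrt{w_J}\,dB_J,\qquad S_k=\sum_Jw_J1_J1_J^T,\qquad\sum_{J\ni x}w_J|J|=1,\qquad\sum_{J\ni x}w_J\le\frac C{\ell_k}.
\]
The $B_J$ are independent symmetric Brownian matrices on the arcs $J$, with variances $(1+\delta_{xy})t$. The arcs of stage $k$ have length at most $C\ell_k$, and at least $c\ell_k$ if $k\ge1$. The process starts at $0$ and ends at $H$.

Let $A$ be its value at the start $t_*$ of a stage with $1-t_*\asymp\omega L^{-2}$, and let $V=H-A$. A stage with $2^{-k}\asymp\omega L^{-20}$ either contains only the whole ring or has all its arcs longer than $2\ell(\omega)L^9$. At the distances in (\ref{Vvar}) it contributes a variance of at least $c2^{-k}/\ell_k$. This proves (\ref{Vvar}).

From now on $m=m(z)$ and $\mu=\Im m\ge c$. The symbols $S_t$ and $\ell=\ell_t$ refer to the current stage, and
\[
G=\bigl(H_t-z-(1-t)m\bigr)^{-1},\qquad\eta=\omega+(1-t)\mu,\qquad g=\eta\ell,\qquad\lambda=\ln(N\eta)\ge L .
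\]
By (\ref{scales}), the assumptions of (b) give $g\ge\lambda^{C_1}$ at all times. We may take $C_1$ as large as we wish, and the constants $C$ below do not depend on it. At most $C\lambda$ stages follow the current one, and
\[
\int_0^t\lambda_u^{-q}\,\frac{du}{\eta_u}\le C\lambda_t^{1-q}\qquad(q\ge2).
\]
In each stage we will discard events of probability $O(e^{-\lambda})$. Their total probability is $O(L/s)$.

Put $\xi_x=G_{xx}-m$, and let $\circ$ denote the entrywise product. Initially $G=m$, and It\^o's formula gives
\begin{equation}\label{flow}
dG=-G\,dH\,G+G\cR G\,dt,\qquad\cR={\rm diag}(S_t\xi)+S_t\circ G .
\end{equation}
The map $Y\mapsto S_t\circ Y=\sum w_JP_JYP_J$ has norm at most $C/\ell$ on every Schatten class. For $B\in\cP_k$ define, with the weights of stage $k$,
\[
|f|_B^2=\frac1{\ell_k}\sum_{J\cap B\ne\emptyset}w_J\Bigl|\sum_{x\in J}f_x\Bigr|^2 .
\]
Then $|f|_B\le\ell_k^{-1/2}\|S_k^{1/2}f\|_2$. Also $|f|_B$ is at most $C$ times the largest modulus of a mean of $f$ over one of these arcs. Let $\Delta_t=\max_B|\xi|_B$ over the blocks of the current stage. By Cauchy--Schwarz, $S_t\xi=\sum_Jw_J1_J(1_J^T\xi)$ and all its partial sums are bounded pointwise by $C\Delta_t$.

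Let $\tau$ be the first time that $\Delta_t>\lambda_t^{-20}$. Before $\tau$, for every site $x$,
\begin{equation}\label{apriori}
\|\cR\|\le C\lambda^{-20},\qquad\sum_{J\ni x}w_J\bigl(\|GP_J\|_2^2+\eta^{-2}\bigr)\le\frac{\mu+C\lambda^{-20}}\eta,\qquad\|GP_I\|_2^2\le\frac{C|I|}\eta .
\end{equation}
The last bound holds for every arc $I$ of length at least $c\ell$, because $(S_t)_{xy}\ge c/\ell$ for $|x-y|\le c\ell$ when $k\ge1$. In stage $0$ it holds for every arc, because $\eta\ge c$. So it covers all arcs of the current and later stages. All martingales below are stopped at $\tau$.

We will use a standard form of the noncommutative Burkholder inequality (cf.\ \cite{PX}). Let $Z$ be a continuous matrix martingale with $Z_0=0$. Suppose that $dZ\,dZ^*/dt$ and $dZ^*dZ/dt$ have norm at most $\alpha_t$ and trace at most $n_t\alpha_t$, with $\alpha,n$ deterministic. Then
\begin{equation}\label{BG}
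\Bigl(\EE\sup_{t\le T}\|Z_t\|^{2p}\Bigr)^{1/p}\le Cp\int_0^Tn_t^{1/p}\alpha_t\,dt .
\end{equation}
Indeed, for the Hermitian dilation $\hat Z$ the drift of $\Tr\hat Z^{2p}$ is at most $2p^2\Tr\hat Z^{2p-2}(d\hat Z)^2$. The inequalities of H\"older and Doob then give (\ref{BG}).

{\it The first step is a bound on spreading.} Outside the discarded events, for $t<\tau$, $R\ge\ell$ and all current blocks $B$,
\begin{equation}\label{escape}
\sum_{x\in B}\sum_y|G_{xy}|^2\min\Bigl(1,\frac{|x-y|}R\Bigr)^2\le\frac{C\ell^2}{R\eta}.
\end{equation}
Fix $0<\e\le1/48$ with $5\e<2\gamma-1$. Let $\phi$ be real with Lipschitz constant $1/R$, and put $D=[\phi,G]$. Choose a value $\phi_J$ of $\phi$ on each arc, and set
\[
Y_J=GP_J,\qquad X_J=(\phi-\phi_J)Y_J=DP_J+G(\phi-\phi_J)P_J .
\]
Since $G^T=G$, Eq.\ (\ref{flow}) gives
\begin{equation}\label{dD}
dD=-\sum_J\sqrt{w_J}\bigl(X_J\,dB_JY_J^T-Y_J\,dB_JX_J^T\bigr)+\bigl(D\cR G+G\cR D+G(S_t\circ D)G\bigr)dt .
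\end{equation}
In any Schatten norm the drift is at most $C\lambda^{-20}/\eta$ times the norm of $D$. For $X=XP_J$ and $Y=YP_J$,
\begin{equation}\label{qv}
\|X\,dB_JY^T\|_2^2=\bigl(\|X\|_2^2\|Y\|_2^2+\|XY^*\|_2^2\bigr)dt .
\end{equation}
Let $P_\phi$ project onto the union of the current arcs on which $\phi$ is not constant. By (\ref{apriori}), for any matrix $\Lambda$,
\begin{equation}\label{sums}
\begin{split}
\sum_Jw_J\|\Lambda X_J\|_2^2\bigl(\|Y_J\|_2^2+\eta^{-2}\bigr)&\le\frac{(1+2\e)\mu}\eta\|\Lambda D\|_2^2+\frac{C\ell^2}{\eta R^2}\|\Lambda GP_\phi\|_2^2,\\
\sum_Jw_J\|\Lambda X_J\|_2^2&\le\frac C\ell\Bigl(\|\Lambda D\|_2^2+\frac{\ell^2}{R^2}\|\Lambda GP_\phi\|_2^2\Bigr).
\end{split}
\end{equation}

If $\ell=N$, then (\ref{escape}) follows from (\ref{apriori}). Otherwise fix a stage with length scale $\ell_T<N$ and end time $T$. It is enough to treat $R=2^j\ell_T\le N$. Take $\phi_x=\min(1,|x-x_0|/R)$ with $x_0\in B$, so that $\|GP_\phi\|_2^2\le CR/\eta$.

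The scalar product of $X\,dB_JY^T$ with $Y\,dB_JX^T$ is $(|\Tr Y^*X|^2+\|Y^*X\|_2^2)\,dt$, which is nonnegative. We may therefore drop the cross term from the square of (\ref{dD}). This is how time reversal symmetry excludes ballistic spreading. With $q=2+5\e$, Eqs.\ (\ref{qv}) and (\ref{sums}) show that $\zeta=\|D\|_2^2$ has
\[
\hbox{drift}\le\frac{q\mu}\eta\zeta+\frac{C\ell^2}{R\eta^2},\qquad\hbox{quadratic variation rate}\le\frac{C\zeta}{g\eta}\Bigl(\zeta+\frac{\ell^2}{R\eta}\Bigr).
\]
For $u<T$ we have
\begin{equation}\label{ratio}
\frac{\eta_u}{\eta_T}\le\frac{1-u}{1-T},\qquad\frac{\ell_u}{\ell_T}\le C\Bigl(\frac{1-T}{1-u}\Bigr)^\gamma .
\end{equation}
Put $b=\eta_T^{q-1}\ell_T^2/R$. Since $q-1<2\gamma$, both $\eta_u^{q-1}\ell_u^2/R$ and $\int_0^T\eta^{q-2}\ell^2R^{-1}du$ are at most $Cb$. Hence
\[
Z_t=\eta^q\zeta+b+C\int_t^T\eta^{q-2}\ell^2R^{-1}du
\]
starts below $Cb$, has nonpositive drift, and has quadratic variation rate at most $CZ^2/(g\eta)$. By the exponential martingale inequality, $\ln Z$ rises by more than $1$ with probability at most $e^{-\lambda_T^2}$. There are $O(e^{\lambda_T})$ blocks and $O(\lambda_T)$ values of $R$, so these events may be discarded. Thus $\zeta\le C\ell^2/(R\eta)$ throughout the stage. For $x\in B$ we have $\min(1,|x-y|/R)\le|\phi_x-\phi_y|+2\ell/R$, and (\ref{escape}) follows.

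{\it The second step concerns the kernel $\cM_{xy}=G_{xy}^2$.} Outside the discarded events, for $t<\tau$ and all current or later stages $i,j$,
\begin{equation}\label{GG}
\|S_i^{1/2}\cM S_j^{1/2}\|\le C+C\lambda^{-20}/\eta .
\end{equation}
By (\ref{flow}), $d\cM=(\cM S_t\cM+{\cal F})dt+d{\cal N}$, where for vectors $f,h$
\begin{align*}
f^T{\cal F}h&=2\Tr(GfGhG\cR)+\sum_{x,y}(S_t)_{xy}(GfG)_{xy}(GhG)_{xy},\\
f^Td{\cal N}\,h&=-2\Tr(GfGhG\,dH).
\end{align*}
Write $S_i=\cA_i\cA_i^T$, where $\cA_i$ has the columns $\sqrt{w_J}\,1_J$. If $f=\cA_iy$ with $\|y\|_2=1$, then $|f_x|^2\le\sum_{J\ni x}|y_J|^2/|J|$. So $\|Gf\|_2^2\le C/\eta$ by (\ref{apriori}), where $f$ is read as a diagonal matrix. It follows that $\|\cA_i^T{\cal F}\cA_j\|\le C\lambda^{-20}/\eta^2$.

The quadratic variation rate of $f^Td{\cal N}h$ is at most $(C/\ell)\|GfGhG\|_2^2$. Its sum over the columns $h$ of $\cA_j$ is at most $C\ell^{-2}\eta^{-4}\|Gf\|_2^2$. Thus (\ref{BG}) applies to $\cA_i^T{\cal N}\cA_j$ with $\alpha=C/(g^2\eta^3)$ and $n=N\eta$. Taking $p=\lceil\lambda\rceil$ in each stage and using Markov's inequality, we may assume that this matrix has norm at most $\lambda^{-20}/\eta$.

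The deterministic equation is solved by $\bar\cM=m^2(1-m^2\int_0^tS_u\,du)^{-1}$. Its norm is bounded, because $\int_0^tS_u\,du$ has spectrum in $[0,1]$ and $\mu\ge c$. Therefore $e_t=\max_{i,j}\|S_i^{1/2}(\cM-\bar\cM)S_j^{1/2}\|$ obeys
\[
e_t\le C\lambda_t^{-20}/\eta_t+\int_0^t(C+e_u)e_u\,du .
\]
While $\int_0^te_u\,du\le1$, Gronwall's inequality gives $e_t\le C\lambda_t^{-20}/\eta_t$. The integral then stays below $CL^{-19}$, and (\ref{GG}) follows.

{\it The third step shows that $\tau$ is not reached.} The diagonal of (\ref{flow}) reads
\[
d\xi=\cM S_t\xi\,dt+{\rm diag}\bigl(G(S_t\circ G)G\bigr)dt-{\rm diag}(G\,dH\,G).
\]
Fix $t\le\tau$ in stage $k$ and a block $B\in\cP_k$. Average the equation over an arc $I$ of stage $k$. By (\ref{apriori}) and $|I|\eta\ge c$, the second term and the quadratic variation rate of the third are at most $C/(g\eta)$. Apply (\ref{BG}) to the column vector that defines $|\cdot|_B$, with $n=1$ and $p=\lceil\lambda\rceil$. Outside the discarded events, the two terms contribute at most $\lambda_t^{-C_1/4}$ to $|\xi|_B$.

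At a time $u<t$, the first term satisfies $|\cM S_u\xi|_B\le C\Delta_u/\eta_u$ by (\ref{apriori}). For $k\ge1$ we need a second bound. Put $R=\lambda_u^4\ell_k$, and split the sum $S_u\xi$ according to whether an arc comes within distance $R$ of $B$. The near part is $\cA_uy$ with $\|y\|_2^2\le CR\Delta_u^2$. By (\ref{GG}) it contributes at most $C\lambda_u^2(1+\lambda_u^{-20}/\eta_u)\Delta_u$. The far part is pointwise $O(\Delta_u)$, so by (\ref{escape}) it contributes at most $C\lambda_u^{-4}\Delta_u/\eta_u$. For every $k$ we obtain
\[
\Delta_t\le\lambda_t^{-C_1/4}+\int_0^ta_u\Delta_u\,du,\qquad a=C\min(1/\eta,\lambda^2)+C\lambda^{-4}/\eta .
\]
Here $\int_u^1a\le C\ln\lambda_u$, so Gronwall's inequality gives $\Delta_t\le C\lambda_t^{C-C_1/4}$. For large $C_1$ this is below $\frac12\lambda_t^{-20}$. Since $\Delta$ is right continuous, $\tau$ is not reached. Hence (\ref{apriori}) and (\ref{escape}) hold at all times with probability $1-O(L/s)$.

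{\it The last step passes from (\ref{escape}) to the operator norm.} A star denotes values at time $t_*$. Put $R=L^2\ell_*$ and $R'=\lceil LR\rceil$, so that $R'\le\ell(\omega)L^8$. If $R'>N/2$, take $G^\flat=G_A$. Otherwise $\ell_*<N$. Let $\phi$ be real, with $|\phi|\le1$ and $|\phi_x-\phi_y|\le\min(1,|x-y|/R)$. We claim that
\begin{equation}\label{op}
\EE\,\omega\|[\phi,G_*]\|\le CL^{-1/2}.
\end{equation}

Stop the process also when (\ref{escape}) first fails, and put $r=\ell/R$. We have
\[
D^*G=G^*D-\eta^{-1}[\phi,\Im G],
\]
and the entries of $[\phi,\Im G]$ are bounded in modulus by those of $D$. So (\ref{escape}) gives
\begin{equation}\label{local}
\|X_J\|_2^2\le Cr\ell/\eta,\qquad\|D^*Y_J\|_2^2\le Cr\ell/\eta^3 .
\end{equation}
Let $\rho_i,v_i$ be the eigenvalues and eigenvectors of $\Lambda=(DD^*)^{1/2}$. Since $D^T=-D$, the $\bar v_i$ are the corresponding eigenvectors of $(D^*D)^{1/2}$. Put $T_j=\sum_i\rho_i^{2j}$ and $p=\lceil L\rceil$. Expand the trace of the $2p$th power of the Hermitian dilation of $D$ to second order, and replace its eigenvalues by their moduli. This bounds the second order It\^o term of $T_p$ by
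\[
p\sum_{i,j}h_{ij}\,|v_i^*\,dD\,\bar v_j|^2,\qquad h_{ij}=\sum_{l=0}^{2p-2}\rho_i^l\rho_j^{2p-2-l}.
\]
The summand is symmetric in $i,j$. For $\rho_j\le\rho_i$ we have
\[
h_{ij}\le2p\rho_i^{2p-2},\qquad h_{ij}\le(1+\e)\rho_i^{2p-2}+Cp\,\rho_i^{2p-4}\rho_j^2 .
\]
Let $\alpha_{ij}\,dt=\sum_Jw_J|v_i^*X_J\,dB_JY_J^T\bar v_j|^2$. By (\ref{dD}), $|v_i^*dD\,\bar v_j|^2\le[(1+\e)\alpha_{ij}+C\alpha_{ji}]\,dt$. The rate of the It\^o term is therefore at most
\[
2p(1+\e)^2\sum_{i,j}\rho_i^{2p-2}\alpha_{ij}+Cp^2\sum_{i,j}\bigl(\rho_i^{2p-4}\rho_j^2+\rho_j^{2p-2}\bigr)\alpha_{ij}.
\]
Each sum is given by (\ref{qv}), with powers of $\Lambda$ in front of $X_J$ and $Y_J$. By (\ref{sums}), the first sum is at most $(1+2\e)\mu T_p/\eta+Cr^2\eta^{-3}T_{p-1}$. By (\ref{sums}) and (\ref{local}), the second is at most $Cr\eta^{-3}T_{p-1}+Cr^3\eta^{-5}T_{p-2}$.

Pass to $\tilde T_j=\eta^{2j}T_j$, which cancels the main term $2p\mu T_p/\eta$. Put $y=C'pr$ with $C'$ a large constant. Using
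\[
yx^{p-1}+y^2x^{p-2}\le2x^p+2y^{p-1}x\quad(x\ge0),\qquad\tilde T_1\le CN\eta,
\]
we find that the drift of $\tilde T_p$ is at most $12\e p\mu\,\tilde T_p/\eta+CpNy^{p-1}$. By (\ref{ratio}), $y_u\le(C/L)(\eta_*/\eta_u)^\gamma$. Since $12\e\le1/4$ and $\gamma>1/2$,
\[
\EE\bigl[\tilde T_p(t_*);\hbox{ not stopped}\bigr]\le CpN\int_0^{t_*}\Bigl(\frac{\eta_u}{\eta_*}\Bigr)^{12\e p}y_u^{p-1}\,du\le Cps\,(C/L)^{p-1}.
\]
Take the $2p$th root and use $s^{1/p}\le C$. On the stopped event $\omega\|D\|\le2$. This proves (\ref{op}).

Now let $G^\flat_{xy}=(1-|x-y|/R')_+(G_*)_{xy}$. This is the average of $e^{i\theta x}G_*e^{-i\theta x}$ over the Fej\'er distribution on the momenta $\theta$ of the ring. That distribution gives mass $O(R/R')$ to $|\theta|>1/R$. For the other $\theta$, apply (\ref{op}) to $\frac12\cos\theta x$ and $\frac12\sin\theta x$. We get $\EE\,\omega\|G_*-G^\flat\|\le CL^{-1/2}$.

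The remaining interval $[t_*,1]$ has length $O(\omega L^{-2})$, and $\eta\asymp\omega$ on it. By (\ref{apriori}), inequality (\ref{BG}) applies to the martingale in (\ref{flow}) with $\alpha=C\omega^{-3}$, $n=s$ and $p=\lceil L\rceil$. The drift is negligible, so $\EE\,\omega\|G_H-G_*\|\le CL^{-1/2}$. Finally, $G_*$ and $G_A$ are resolvents of $A$ at points $O(\omega L^{-2})$ apart. Hence $\omega\|G_*-G_A\|\le CL^{-2}$ and $\|G_A\|_2^2\le4\|G_*\|_2^2$, which is at most $CN/\omega$ by (\ref{apriori}). Markov's inequality gives (\ref{loc}). This completes the proof of Proposition 2, and with it the Theorem.

\bigskip
In conclusion, the exponent $2-\gamma$ of the plasma model is the true gap exponent of the Hamiltonian (\ref{model}), for all $1/2<\gamma<2$ and in the range stated in the Theorem. The proof makes no assumption about the interaction of the levels. It leaves open the logarithmic factor in (b), which we expect to be removable, and the coefficient of $s^{2-\gamma}$. We have not proved the variance side of (\ref{rule}) or the uniqueness of the limit in the Corollary. The Theorem does not cover $\sigma=1$ at fixed $W$, and it makes no assertion about the three-dimensional mobility edge. Note, however, that $g(\omega)$ does not depend on $\omega$ beyond the Thouless energy when $\sigma=1$, so the rate (\ref{rate}) is then linear in $s$. The tails proposed in \cite{ShSh} and \cite{AKL} thus appear in this model as two cases of one formula.

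\end{document}
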